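\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Characterizations of the Proportional Division Value\\ via Composition and Normalization at Two Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the proportional division value on TU-games with nonzero total stand-alone worth. Funaki, Koriyama, Nakada, and Tamura characterize it by one composition axiom, the strong inessential-game property, continuity in the grand coalition worth, and a normalization axiom imposed on every game. Keeping the first three axioms, we show that it suffices to impose normalization when the ratio of the grand coalition worth to the total stand-alone worth is $1/2$ or $3/2$, and that no single ratio suffices. More generally, we give a necessary and sufficient condition for an arbitrary set of ratios to suffice. If both composition axioms are imposed, any single ratio other than $1$ suffices. For bankruptcy rules, one composition axiom and self-duality at a single ratio $\theta\in(0,1)$ characterize the proportional rule exactly when $\log\theta/\log(1-\theta)$ is irrational. Finally, we describe all solutions that satisfy one composition axiom and full normalization and are measurable in the grand coalition worth.
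\end{abstract}

\section{Introduction}

The proportional division value for cooperative games with transferable utility (TU-games) uses the players' stand-alone worths as weights for sharing the grand coalition worth. \citet[Theorem~2]{FKNT} characterize it by four axioms. The first is either \emph{composition up} or \emph{composition down}, each of which asks that settling a game in two stages not affect the outcome. The second, the \emph{strong inessential-game property}, gives the players their stand-alone worths when these add up to the grand coalition worth. The third is continuity in the grand coalition worth. The fourth is \emph{grand-coalition normalization}: if the grand coalition loses an amount equal to the total stand-alone worth, then every player loses exactly their own stand-alone worth.

The first three axioms are also satisfied by equal division of the surplus. It is the fourth that brings in proportionality, and it does so in every game. In this paper, we ask how much of it is needed. Call the grand coalition worth divided by the total stand-alone worth the \emph{ratio} of a game. Given a set $K$ of real numbers, \emph{$K$-normalization} imposes normalization only on the games whose ratio lies in $K$. The original axiom is the case $K=\R$.

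Our main result determines all sets $K$ for which the characterization survives when the other three axioms are retained (Theorem~\ref{thm:main}). Under \emph{composition down}, it survives if and only if the identity is the only power function $\chi$ with $\chi(\theta)-\chi(\theta-1)=1$ for all $\theta\in K$. Here a power function may be even or odd, and its exponent is any complex number with positive real part. Under \emph{composition up}, the same test applies to $2-K$. In particular, the two ratios $1/2$ and $3/2$ suffice under either axiom, while one ratio never does (Corollary~\ref{cor:two}). Thus normalization is needed on only two hyperplanes in the space of games. In these results, efficiency may replace the \emph{strong inessential-game property}.

Three further results complete the picture. First, we turn to bankruptcy rules, where \citet{Young} characterizes the proportional rule by a composition axiom and self-duality; see also \citet{Thomson}. We show that self-duality at one ratio $\theta\in(0,1)$ of endowment to total claims is enough if and only if $\log\theta/\log(1-\theta)$ is irrational (Theorem~\ref{thm:bank}). Second, we return to TU-games and impose both composition axioms, along with the \emph{strong inessential-game property} and continuity. Then any one ratio other than $1$ suffices. Alternatively, it is enough that a zero worth yield zero payoffs and that costs and gains be treated symmetrically (Theorem~\ref{thm:both}). Third, we keep one composition axiom and full normalization, drop the \emph{strong inessential-game property}, and weaken continuity to measurability. Only shifted versions of proportional division remain (Theorem~\ref{thm:meas}).

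Other characterizations of the proportional division value are given by \citet{Zou}. \citet{FKNT2} study the composition axioms among efficient, linear, and symmetric values. In bankruptcy problems, \citet{Chambers} describes the rules that satisfy both composition axioms. \citet{Moulin} describes those that are also consistent and homogeneous, and \citet{Schlegel} has recently removed homogeneity from that description. Our main result uses just one composition axiom, and assumes no linearity, symmetry, homogeneity, or variable-population consistency. From the bankruptcy literature we borrow the description of a rule by its paths of awards and the duality between the two composition axioms.

Our proofs also draw on the theory of functional equations. Along a path, $K$-normalization leads to Cauchy's equation on a restricted domain; see \citet{Sablik} and \citet{Shalit} for that subject. We solve the resulting equations with the transform method for mean-periodic functions \citep{Schwartz,Kahane}. The irrationality condition in Theorem~\ref{thm:bank} is the one familiar from the theorem of \citet{ChoquetDeny}. These analytic tools are classical, and our contribution lies in the characterizations.

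Section~\ref{sec:model} introduces the notation and the axioms. Section~\ref{sec:one} contains the main result and its counterpart for bankruptcy problems. Section~\ref{sec:both} combines the two composition axioms, Section~\ref{sec:meas} treats measurable solutions, and Section~\ref{sec:conclusion} concludes. An analytic lemma is proved in Appendix~\ref{app}.

\section{The Model}\label{sec:model}

Fix a finite set $N$ of at least two players. A TU-game is a function $v:2^N\to\R$ with $v(\emptyset)=0$. For $x\in\R^N$, let $\sigma(x):=\sum_{k\in N}x_k$, and let $\hat x$ be the additive game $\hat x(S):=\sum_{k\in S}x_k$. Let $X:=\{x\in\R^N:\sigma(x)\neq0\}$. Write $c(v):=(v(\{i\}))_{i\in N}$ for the vector of stand-alone worths and $s(v):=\sigma(c(v))$ for their total.

Our domain is $\V:=\{v:s(v)\neq0\}$, and a solution is a function $\varphi:\V\to\R^N$. The game $v^t$ is obtained from $v$ by replacing $v(N)$ with $t\in\R$. The proportional division value is
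\[
P(v):=v(N)\,p(v),\qquad\text{where } p(v):=c(v)/s(v).
\]
The following five axioms are as in \citet{FKNT}.

\medskip
\noindent\textbf{Composition Up}: Let $v\in\V$, $\alpha\in\R$, and $x=\varphi(v^\alpha)$. If $\sigma(x)\neq s(v)$, then $\varphi(v)=x+\varphi(v-\hat x)$.

\medskip
\noindent\textbf{Composition Down}: Let $v\in\V$, $\alpha\in\R$, and $x=\varphi(v^\alpha)$. If $\sigma(x)\neq0$, then $\varphi(v)=\varphi\big(\hat x^{v(N)}\big)$.

\medskip
\noindent\textbf{Strong Inessential-Game Property}: For each $v\in\V$ with $v(N)=s(v)$, $\varphi(v)=c(v)$.

\medskip
\noindent\textbf{Grand-Coalition Continuity}: For each $v\in\V$, the map $t\mapsto\varphi(v^t)$ is continuous.

\medskip
\noindent\textbf{Efficiency}: For each $v\in\V$, $\sigma(\varphi(v))=v(N)$.

\medskip
\noindent\emph{Efficiency} is not assumed unless it is stated. Our last axiom depends on a set $K\subseteq\R$.

\medskip
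\noindent\textbf{$K$-Normalization}: For each $v\in\V$ with $v(N)/s(v)\in K$,
\[
\varphi\big(v^{v(N)-s(v)}\big)=\varphi(v)-c(v).
\]

Equivalently, $\varphi(v^{\theta s(v)})-\varphi(v^{(\theta-1)s(v)})=c(v)$ for each $v\in\V$ and each $\theta\in K$. \emph{Grand-coalition normalization} is \emph{$\R$-normalization}.

\section{One Composition Axiom}\label{sec:one}

\subsection{Determining Sets}

For $\epsilon\in\{0,1\}$ and $z\in\mathbb C$, define $\chi_{\epsilon,z}:\R\to\mathbb C$ by
\[
\chi_{\epsilon,z}(t):=\sgn(t)^\epsilon|t|^z\quad(t\neq0),\qquad \chi_{\epsilon,z}(0):=0.
\]
These functions are multiplicative. When $\re z>0$ they are continuous, and we call them \emph{power functions}. The identity is $\chi_{1,1}$. We say that $K\subseteq\R$ is \emph{determining} if the identity is the only power function $\chi$ such that
\begin{equation}\label{eq:test}
\chi(\theta)-\chi(\theta-1)=1\qquad\text{for each }\theta\in K.
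\end{equation}
Every superset of a determining set is determining.

Let $\Delta_{\theta,\epsilon}(z):=\chi_{\epsilon,z}(\theta)-\chi_{\epsilon,z}(\theta-1)-1$, an entire function of $z$. Suppose that $\theta\notin\{0,1\}$. Then one of the positive numbers $1,|\theta|,|\theta-1|$, say $m$, is the sum of the other two. Its term dominates as $z\to+\infty$, so $\Delta_{\theta,\epsilon}$ is not identically zero. Moreover, for some $a\in(0,1)$,
\begin{equation}\label{eq:delta}
\Delta_{\theta,1}(z)=\pm m^z\big(a^z+(1-a)^z-1\big).
\end{equation}
Since $a\log a+(1-a)\log(1-a)<0$, the point $z=1$ is a simple zero of $\Delta_{\theta,1}$.

\begin{proposition}\label{prop}
\leavevmode
\begin{enumerate}
\item[(a)] A determining set has an element smaller than $1$, an element outside $\{0,1\}$, and at least two elements.
\item[(b)] The set $\{1/2,3/2\}$ is determining.
\item[(c)] For each $\theta_0\notin\{0,1\}$, the set $\{\theta_0,\theta\}$ is determining for all but countably many $\theta<1$.
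\end{enumerate}
\end{proposition}

\begin{proof}
(a) The function $|t|$ satisfies \eqref{eq:test} if $K\subseteq[1,\infty)$, and $t^3$ does so if $K\subseteq\{0,1\}$. It remains to exclude $K=\{\theta\}$ with $\theta\notin\{0,1\}$. Let $\Phi(z):=a^z+(1-a)^z-1$, with $a$ as in \eqref{eq:delta}. By Dirichlet's simultaneous approximation theorem, there are real numbers $\omega_k\to\infty$ with $a^{\mathrm i\omega_k}\to1$ and $(1-a)^{\mathrm i\omega_k}\to1$. Then $\Phi(z+\mathrm i\omega_k)\to\Phi(z)$ locally uniformly. Since $\Phi(1)=0$, Hurwitz's theorem gives, for large $k$, a zero $z\neq1$ of $\Phi$ within distance $1/2$ of $1+\mathrm i\omega_k$. The power function $\chi_{1,z}$ satisfies \eqref{eq:test}.

(b) At $\theta=1/2$, condition \eqref{eq:test} reads $(1-(-1)^\epsilon)2^{-z}=1$. Hence $\epsilon=1$ and $2^{z-1}=1$. At $\theta=3/2$, it then reads $3^{z-1}=1$. Since $\log2/\log3$ is irrational, $z=1$.

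(c) The functions $\Delta_{\theta_0,0}$ and $\Delta_{\theta_0,1}$ have countably many zeros. It therefore suffices to show that, for each power function $\chi=\chi_{\epsilon,z}$ other than the identity, $\chi(\theta)-\chi(\theta-1)-1$ vanishes for only countably many $\theta<1$. This expression is real-analytic in $\theta$ on $(-\infty,0)$ and on $(0,1)$. If it had uncountably many zeros, then $\chi(\theta)=1+(-1)^\epsilon(1-\theta)^z$ would hold throughout one of these intervals. Letting $\theta\to0$ gives $\epsilon=1$. Dividing by $\theta$ then gives $|\theta|^{z-1}\to z\neq0$. Comparing the limits along $\theta$ and $\lambda\theta$ yields $\lambda^{z-1}=1$ for each $\lambda>0$. Hence $z=1$, a contradiction.
\end{proof}

\subsection{Characterizations}

We can now state the main result. Write $2-K:=\{2-\theta:\theta\in K\}$.

\begin{theorem}\label{thm:main}
Let $K\subseteq\R$.
\begin{enumerate}
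\item[(a)] $P$ is the only solution on $\V$ satisfying \emph{composition down}, the \emph{strong inessential-game property}, \emph{$K$-normalization}, and \emph{grand-coalition continuity} if and only if $K$ is determining.
\item[(b)] $P$ is the only solution on $\V$ satisfying \emph{composition up}, the \emph{strong inessential-game property}, \emph{$K$-normalization}, and \emph{grand-coalition continuity} if and only if $2-K$ is determining.
\end{enumerate}
Both statements also hold with \emph{efficiency} in place of the \emph{strong inessential-game property}.
\end{theorem}

The case $K=\R$, with the \emph{strong inessential-game property}, is Theorem~2 of \citet{FKNT}. Since $\{1/2,3/2\}$ is symmetric about $1$, Proposition~\ref{prop} gives the following.

\begin{corollary}\label{cor:two}
Either composition axiom, together with the \emph{strong inessential-game property}, \emph{$\{1/2,3/2\}$-normalization}, and \emph{grand-coalition continuity}, characterizes $P$ on $\V$. For either composition axiom, the characterization fails if $\{1/2,3/2\}$ is replaced by any one-element set.
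\end{corollary}

By Proposition~\ref{prop}(c), an arbitrarily small neighborhood of $1$ also suffices under either axiom. The two axioms are nevertheless not interchangeable. The set $K=(-\infty,1)$ suffices under \emph{composition down} but not under \emph{composition up}, and the reverse holds for $K=(1,\infty)$.

The proof of Theorem~\ref{thm:main} has three ingredients. Lemma~\ref{lem:local} shows that a functional equation attached to a determining set forces linearity near zero. Lemma~\ref{lem:paths} expresses both composition axioms in terms of paths of payoff vectors. Lemma~\ref{lem:rigid} shows that each path obeys the functional equation near zero, and extends linearity to the whole path. Much of the work in the last step arises because \emph{efficiency} is not available.

\begin{lemma}\label{lem:local}
Let $K\not\subseteq\{0,1\}$, and let $g$ be a continuous real function on a neighborhood of $0$. Suppose that, for each $\theta\in K$,
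\begin{equation}\label{eq:fe}
g(\theta t)-g((\theta-1)t)=g(t)
\end{equation}
for all $t$ in some neighborhood of $0$, which may depend on $\theta$. Suppose also that either
\begin{enumerate}
\item[(i)] $K$ is determining, or
\item[(ii)] $g(t)=O(|t|)$ as $t\to0$, and the identity is the only power function with $\re z\geq1$ that satisfies \eqref{eq:test}.
\end{enumerate}
Then there is $\beta\in\R$ such that $g(t)=\beta t$ near $0$.
\end{lemma}

The proof is in Appendix~\ref{app}.

A \emph{path system} is a family $(g_c)_{c\in X}$ of maps $\R\to\R^N$ such that $g_x=g_c$ whenever $x\in X\cap g_c(\R)$. It is \emph{$K$-normalized} if
\begin{equation}\label{eq:norm}
g_c(\theta\sigma(c))-g_c((\theta-1)\sigma(c))=c\qquad\text{for each }c\in X\text{ and each }\theta\in K.
\end{equation}

\begin{lemma}\label{lem:paths}
Let $\varphi$ satisfy \emph{$K$-normalization}.
\begin{enumerate}
\item[(a)] If $\varphi$ satisfies \emph{composition down}, then $g_c(t):=\varphi(\hat c^{\,t})$ defines a $K$-normalized path system. Moreover, if $x=\varphi(v^\alpha)\in X$, then $\varphi(v^t)=g_x(t)$ for all $t$.
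\item[(b)] Suppose that $\varphi$ satisfies \emph{composition up}. Fix $v\in\V$, and let $v_c:=v-\widehat{c(v)}+\hat c$ for $c\in X$. Then $h_c(t):=c-\varphi\big(v_c^{\sigma(c)-t}\big)$ defines a $(2-K)$-normalized path system.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) restates the axioms. For (b), let $x=h_c(u)\in X$. Then $y:=c-x=\varphi(v_c^{\sigma(c)-u})$ satisfies $\sigma(y)\neq\sigma(c)$. For each $t$, we have $v_c^{\sigma(c)-t}-\hat y=v_x^{\sigma(x)-t}$. By \emph{composition up},
\[
h_c(t)=c-y-\varphi\big(v_x^{\sigma(x)-t}\big)=h_x(t).
\]
Finally, for $\theta\in K$,
\[
h_c((2-\theta)\sigma(c))-h_c((1-\theta)\sigma(c))=\varphi\big(v_c^{\theta\sigma(c)}\big)-\varphi\big(v_c^{(\theta-1)\sigma(c)}\big)=c.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $K$ be determining, and let $(g_c)$ be a $K$-normalized path system of continuous maps. Suppose that either (A) $g_c(\sigma(c))=c$ for each $c\in X$, or (B) $\sigma(g_c(0))=0$ for each $c\in X$. Then $g_c(t)=tc/\sigma(c)$ for each $c\in X$ and each $t\in\R$.
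\end{lemma}

\begin{proof}
We use Proposition~\ref{prop}(a) freely when choosing elements of $K$. Fix $c\in X$ and put
\[
s:=\sigma(c),\qquad g:=g_c,\qquad \tau(t):=\sigma(g(t)),\qquad \psi(t):=\tau(t)-t,\qquad I:=\tau(\R).
\]
The set $I$ is an interval, and by \eqref{eq:norm} it has more than one point. If $x\in g(\R)$ has sum $t\neq0$, then $g_x=g$, so \eqref{eq:norm} expresses $x$ in terms of $g$ and $t$. Thus, for each $t\in I\setminus\{0\}$, the range of $g$ has exactly one point $\gamma(t)$ with sum $t$, and
\begin{equation}\label{eq:gamma}
\gamma(t)=g(\theta t)-g((\theta-1)t)\qquad\text{for each }\theta\in K.
\end{equation}
Adding up coordinates, we obtain the following, which is trivial when $t=0$:
\begin{equation}\label{eq:psi}
\psi(\theta t)=\psi((\theta-1)t)\qquad\text{for each }t\in I\text{ and each }\theta\in K.
\end{equation}

\begin{claim}\label{c1}
$\tau(0)=0$. In particular, $0\in I$.
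\end{claim}

\noindent\emph{Proof of Claim~\ref{c1}.}
This is immediate under (B), so assume (A). For $t\in I\setminus\{0\}$, we have $g(t)=g_{\gamma(t)}(t)=\gamma(t)$. Hence $\psi$ vanishes on the closure of $I$, and it suffices to show that this closure contains $0$.

Suppose instead that $I\subseteq[a,\infty)$ with $a>0$. The case $I\subseteq(-\infty,-a]$ follows by considering $t\mapsto-\tau(-t)$. Take $\theta\in K$ with $\theta<1$. For $t\in I$, equation \eqref{eq:psi} gives $\tau(\theta t)=t+\tau((\theta-1)t)\geq t+a$. Therefore $I$ contains all large numbers.

If $0\leq\theta<1$, the left side of \eqref{eq:psi} is constant for large $t$, so $\psi$ is constant near $-\infty$. If $\theta<0$, then $\psi(u)=\psi(\lambda u)$ for all sufficiently negative $u$, where $\lambda=(\theta-1)/\theta>1$. In both cases, the continuous function $\psi$ is bounded near $-\infty$. Then $\tau$ takes negative values, a contradiction.\hfill$\blacksquare$

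\medskip
We shall use the following observation, which is proved by iteration.
\begin{itemize}
\item[$(*)$] Let $F$ be continuous on an interval $J\ni0$. If $|\kappa|<1$, $\kappa J\subseteq J$, and $F(t)=F(\kappa t)$ on $J$, then $F\equiv F(0)$ on $J$.
\end{itemize}

\begin{claim}\label{c2}
For each $\theta\in K$, $\psi$ vanishes on $\theta I$ and on $(\theta-1)I$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{c2}.}
By \eqref{eq:psi}, it suffices to treat one of the two sets. By Claim~\ref{c1}, $\psi(0)=0$ and $\kappa I\subseteq I$ for each $\kappa\in[0,1]$.

\smallskip
\noindent\textbf{Case 1}: $\theta\notin(0,1)$. If $\theta\geq1$, apply $(*)$ on $I$ to $F(t)=\psi(\theta t)$ with $\kappa=(\theta-1)/\theta$. If $\theta\leq0$, apply it to $F(t)=\psi((\theta-1)t)$ with $\kappa=\theta/(\theta-1)$.

\smallskip
\noindent\textbf{Case 2}: $\theta\in(0,1)$. Take $\eta\in K\setminus\{\theta\}$. If $\eta\geq1$, then $\theta I\subseteq\eta I$. If $\eta\leq0$, then $(\theta-1)I\subseteq(\eta-1)I$. In these situations, Case~1 applied to $\eta$ gives the result. Otherwise, write $\{\theta,\eta\}=\{a,b\}$ with $0<a<b<1$. For $t\in I$, the point $t':=\frac{1-b}{1-a}t$ lies in $I$, and \eqref{eq:psi} gives
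\[
\psi(bt)=\psi((b-1)t)=\psi((a-1)t')=\psi(at').
\]
Apply $(*)$ to $F(t)=\psi(bt)$ with $\kappa=\frac{a(1-b)}{b(1-a)}$. Then $\psi$ vanishes on $bI\supseteq\theta I$.\hfill$\blacksquare$

\medskip
Every zero of $\psi$ belongs to $I$, so $\theta I\cup(\theta-1)I\subseteq I$ for each $\theta\in K$. Taking $\theta<1$, we see that $I$ has points of both signs, and then that $\psi$ vanishes on a neighborhood of $0$. Also, if $K\not\subseteq[0,1]$, then $I$ is closed under multiplication by a number of modulus greater than $1$, and hence $I=\R$.

\begin{claim}\label{c3}
There is $q\in\R^N$ with $\sigma(q)=1$ such that $g(t)=tq$ near $0$ and $\gamma(t)=tq$ for each $t\in I\setminus\{0\}$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{c3}.}
For small $t\neq0$, we have $\tau(t)=t$, and so $g(t)=\gamma(t)$. By \eqref{eq:gamma} and continuity, each coordinate of $g$ satisfies \eqref{eq:fe} near $0$. Lemma~\ref{lem:local} gives $g(t)=tq$ near $0$, and necessarily $\sigma(q)=1$.

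Let $e(t):=\gamma(t)-tq$, and take $\theta\in K\setminus\{0,1\}$. By \eqref{eq:gamma} and Claim~\ref{c2},
\[
e(t)=e(\theta t)-e((\theta-1)t)\qquad\text{for each }t\in I\setminus\{0\}.
\]
Let $\mu$ be the unique number of largest modulus among $1,\theta,\theta-1$. If $u\in I\setminus\{0\}$, then $u/\mu\in I$, because either $\mu=1$ or $I=\R$. Setting $t=u/\mu$ expresses $e(u)$ as a sum or difference of values of $e$ at two points of $I\setminus\{0\}$. These points have modulus at most $\kappa|u|$, where $\kappa<1$ depends only on $\theta$. Since $e$ vanishes near $0$, induction shows that it vanishes on $I\setminus\{0\}$.\hfill$\blacksquare$

\begin{claim}\label{c4}
$c=sq$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{c4}.}
Take $\theta\in K\setminus\{0,1\}$. If $\tau(\theta s)$ and $\tau((\theta-1)s)$ are both nonzero, then $g(\theta s)$ and $g((\theta-1)s)$ are multiples of $q$ by Claim~\ref{c3}. Their difference $c$ is then a multiple of $q$, and the claim follows.

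Suppose that one of these two numbers is zero. Their difference is $s$, so $s\in I$ or $-s\in I$. We show that $\psi$ vanishes at one of the points $\theta s$ and $(\theta-1)s$. If $s\in I$, this is Claim~\ref{c2}. Otherwise $-s\in I$ and $I\neq\R$, so $\theta\in(0,1)$. By Claim~\ref{c2}, $\psi$ vanishes on the segment joining $-\theta s$ and $(1-\theta)s$. This segment contains $\theta s$ if $\theta\leq1/2$, and it contains $(\theta-1)s$ if $\theta\geq1/2$.

By \eqref{eq:norm}, $\psi(\theta s)=\psi((\theta-1)s)$, so $\psi$ vanishes at both points. Thus $\tau(\theta s)=\theta s\neq0$ and $\tau((\theta-1)s)=(\theta-1)s\neq0$, a contradiction.\hfill$\blacksquare$

\medskip
Since $c$ was arbitrary, Claims~\ref{c3} and~\ref{c4} show that each $g_x$ agrees with $u\mapsto ux/\sigma(x)$ near $0$. Let $t\neq0$. The ranges of $g_{tq}$ and $g$ both contain $uq$ for small $u\neq0$, so $g_{tq}=g_{uq}=g$. Put $F(u):=g(u)-uq$. Applying \eqref{eq:norm} to $tq$ gives $F(\theta t)=F((\theta-1)t)$ for each $t\in\R$ and each $\theta\in K$. Choose $\theta\in K\setminus\{1/2\}$, so that $|\theta|\neq|\theta-1|$. By $(*)$ with $J=\R$, we obtain $F\equiv F(0)=0$.
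\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with a family of examples. Fix $d\in\R^N\setminus\{0\}$ with $\sigma(d)=0$. Given $\xi:\R\to\R$ with $\xi(0)=0$, let
\[
q_c:=\frac{c-\xi(\sigma(c))d}{\sigma(c)},\qquad G_c(t):=tq_c+\xi(t)d\qquad(c\in X).
\]
Then $\sigma(G_c(t))=t$, $G_c(0)=0$, and $G_c(\sigma(c))=c$. If $x=G_c(t)$ with $t\neq0$, then $q_x=q_c$. Hence $(G_c)$ is a path system. Define
\begin{equation}\label{eq:examples}
\varphi^D_\xi(v):=G_{c(v)}(v(N)),\qquad \varphi^U_\xi(v):=c(v)-G_{c(v)}\big(s(v)-v(N)\big).
\end{equation}
Both solutions satisfy \emph{efficiency} and the \emph{strong inessential-game property}, and both satisfy \emph{grand-coalition continuity} if $\xi$ is continuous. Each equals $P$ if and only if $\xi$ is linear.

The solution $\varphi^D_\xi$ satisfies \emph{composition down} because $(G_c)$ is a path system. The solution $\varphi^U_\xi$ satisfies \emph{composition up}. Indeed, for $x=\varphi^U_\xi(v^\alpha)$, the stand-alone vector of $v-\hat x$ lies in the range of $G_{c(v)}$, and subtracting $\hat x$ leaves $s(v)-v(N)$ unchanged. Finally, if $\xi$ satisfies \eqref{eq:fe} on $\R$ for a given $\theta$, then $\varphi^D_\xi$ satisfies \emph{$\{\theta\}$-normalization} and $\varphi^U_\xi$ satisfies \emph{$\{2-\theta\}$-normalization}. Taking $\xi=0$ shows that $P$ satisfies all the axioms.

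\medskip
\noindent$(\Rightarrow)$ Suppose that $K$ is not determining, and let $\chi$ be a power function other than the identity that satisfies \eqref{eq:test}. By multiplicativity, $\chi$ satisfies \eqref{eq:fe} on $\R$ for each $\theta\in K$, and so do its real and imaginary parts. Since $\chi(1)=1$, one of these parts, say $\xi$, is not linear. Then $\varphi^D_\xi\neq P$ satisfies \emph{efficiency} and all the axioms in (a). If $2-K$ is not determining, the same argument yields $\varphi^U_\xi\neq P$ satisfying \emph{efficiency} and all the axioms in (b).

\medskip
\noindent$(\Leftarrow)$ Let $K$ be determining, and let $\varphi$ satisfy the axioms in (a). The system $(g_c)$ of Lemma~\ref{lem:paths}(a) satisfies (A) under the \emph{strong inessential-game property} and (B) under \emph{efficiency}. By Lemma~\ref{lem:rigid}, $g_x(t)=tx/\sigma(x)$ for each $x\in X$. Let $v\in\V$ and $x:=\varphi(v^{s(v)})$. Under either axiom, $\sigma(x)=s(v)\neq0$. Hence $\varphi(v^t)=tx/s(v)$ for all $t$. Normalization at any one ratio in $K$ gives $x=c(v)$, so $\varphi(v)=P(v)$.

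Now let $2-K$ be determining, let $\varphi$ satisfy the axioms in (b), and fix $v\in\V$. The system $(h_c)$ of Lemma~\ref{lem:paths}(b) satisfies (B) under either the \emph{strong inessential-game property} or \emph{efficiency}. By Lemma~\ref{lem:rigid},
\[
\varphi(v)=c(v)-h_{c(v)}\big(s(v)-v(N)\big)=c(v)-\big(s(v)-v(N)\big)p(v)=P(v).\qedhere
\]
\end{proof}

No axiom can be omitted from these characterizations. Each of the following solutions differs from $P$ and satisfies all the axioms other than the one named.

First, omit normalization. The equal surplus, or CIS, value $v(\{i\})+(v(N)-s(v))/|N|$ satisfies the remaining axioms, including both composition axioms. Second, omit the composition axiom, and take $P(v)+\sin\big(2\pi v(N)/s(v)\big)d$. Third, omit the \emph{strong inessential-game property} (or \emph{efficiency}), and take $(v(N)+1)p(v)$; see Theorem~\ref{thm:meas}. Last, omit \emph{grand-coalition continuity}, and take $\varphi^D_\xi$ or $\varphi^U_\xi$ with $\xi$ additive and discontinuous.

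\subsection{Connection to Self-Duality in Bankruptcy Problems}

A bankruptcy problem is a pair $(c,E)$ with $c\in\R^N_+$ and $0\leq E\leq\sigma(c)$. A rule $r$ selects for each problem a vector with $0\leq r(c,E)\leq c$ and $\sigma(r(c,E))=E$.\footnote{These restrictions are part of the usual definition of a rule. The result below therefore strengthens the characterization of \citet{Young}. It is not a statement about the TU-game analogue in \citet[Theorem~3]{FKNT}, where the restrictions are not imposed.} The proportional rule selects $Ec/\sigma(c)$ when $c\neq0$. For $0\leq E\leq E'\leq\sigma(c)$, \emph{composition down} and \emph{composition up} require, respectively,
\[
r(c,E)=r\big(r(c,E'),E\big)\qquad\text{and}\qquad r(c,E')=r(c,E)+r\big(c-r(c,E),E'-E\big).
\]
Self-duality asks that gains and losses be divided alike. We impose it at one ratio only.

\medskip
\noindent\textbf{$\theta$-Self-Duality}: For each $c\in\R^N_+$, $r(c,\theta\sigma(c))+r(c,(1-\theta)\sigma(c))=c$.

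\begin{theorem}\label{thm:bank}
For $\theta\in(0,1)$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\log\theta/\log(1-\theta)$ is irrational.
\item[(ii)] The proportional rule is the only rule satisfying \emph{composition down} and \emph{$\theta$-self-duality}.
\item[(iii)] The proportional rule is the only rule satisfying \emph{composition up} and \emph{$\theta$-self-duality}.
\end{enumerate}
\end{theorem}

For instance, $\theta=1/3$ suffices and $\theta=1/2$ does not. One ratio can be enough here because the bounds on awards exclude the power functions with $\re z<1$.

\begin{proof}
(ii) $\Leftrightarrow$ (iii). Passing to the dual rule $r^*(c,E):=c-r(c,\sigma(c)-E)$ exchanges the two composition axioms, preserves \emph{$\theta$-self-duality}, and fixes the proportional rule.

\medskip
\noindent(i) $\Rightarrow$ (ii). The proportional rule clearly satisfies both axioms. Let $r$ satisfy them, fix $c\neq0$, and put $g(t):=r(c,t)$. For $u\leq t$, we have $g(u)=r(g(t),u)\leq g(t)$. Since $\sigma(g(t))=t$, each coordinate of $g$ is $1$-Lipschitz, and $g(0)=0$. Applying \emph{$\theta$-self-duality} to the claims vector $g(t)$ gives
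\begin{equation}\label{eq:bank}
g(t)=g(\theta t)+g((1-\theta)t)\qquad(0\leq t\leq\sigma(c)).
\end{equation}
Thus the odd extension of $g$ satisfies \eqref{eq:fe}.

To check condition (ii) of Lemma~\ref{lem:local}, suppose that $\re z\geq1$ and $\theta^z-(-1)^\epsilon(1-\theta)^z=1$. The two terms have moduli at most $\theta$ and $1-\theta$. Hence $z=1+\mathrm i\omega$ with $\omega\in\R$, $\theta^{\mathrm i\omega}=1$, and $(1-\theta)^{\mathrm i\omega}=-(-1)^\epsilon$. Both $\omega\log\theta$ and $\omega\log(1-\theta)$ then lie in $\pi\mathbb Z$. Irrationality forces $\omega=0$, and then $\epsilon=1$.

By Lemma~\ref{lem:local}, $g$ is linear near $0$. Iterating \eqref{eq:bank} extends linearity to $[0,\sigma(c)]$. Since $g(\sigma(c))=c$, the rule is proportional.

\medskip
\noindent(ii) $\Rightarrow$ (i). If (i) fails, then $\theta$ and $1-\theta$ are integer powers of some $\lambda\in(0,1)$. Label one agent as $1$. For $t>0$, let
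\[
w_1(t):=\exp\left(\frac{\log\lambda}{2\pi}\sin\frac{2\pi\log t}{\log\lambda}\right),\qquad w_i(t):=1\quad(i\neq1).
\]
Then $w_1(\lambda t)=w_1(t)$ and $|tw_1'(t)/w_1(t)|\leq1$. Set $r(c,0):=0$ and, for $E>0$,
\[
r_i(c,E):=E\,\frac{a_iw_i(E)}{\sum_{k\in N}a_kw_k(E)},\qquad\text{where }a_k:=\frac{c_k}{w_k(\sigma(c))}.
\]
If $c_i>0$, then
\[
E\,\frac{\partial\log r_i}{\partial E}=1+\Big(\mathbf 1_{\{i=1\}}-\frac{r_1}{E}\Big)\frac{Ew_1'(E)}{w_1(E)}\geq0.
\]
Thus awards are nondecreasing in $E$. Since $r(c,\sigma(c))=c$, it follows that $r$ is a rule. Replacing $c$ with $r(c,E')$, where $E'>0$, multiplies all the $a_k$ by the same positive number. Hence $r$ satisfies \emph{composition down}. It agrees with the proportional rule at $E=\theta\sigma(c)$ and $E=(1-\theta)\sigma(c)$, so it satisfies \emph{$\theta$-self-duality}. It is not the proportional rule because $w_1$ is not constant.
\end{proof}

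\section{Both Composition Axioms}\label{sec:both}

We return to TU-games and ask what is gained by imposing the two composition axioms together. The ratio $1$ plays a special role. Given the \emph{strong inessential-game property}, \emph{$\{1\}$-normalization} says only that all payoffs are zero when $v(N)=0$. We pair it with the following requirement, which treats costs and gains alike.

\medskip
\noindent\textbf{Sign Symmetry}: For each $v\in\V$, $\varphi(-v)=-\varphi(v)$.

\begin{theorem}\label{thm:both}
Let $\varphi$ be a solution on $\V$ satisfying \emph{composition up}, \emph{composition down}, the \emph{strong inessential-game property}, and \emph{grand-coalition continuity}. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\varphi=P$.
\item[(ii)] $\varphi$ satisfies \emph{$\{\theta\}$-normalization} for some $\theta\neq1$.
\item[(iii)] $\varphi$ satisfies \emph{$\{1\}$-normalization} and \emph{sign symmetry}.
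\end{enumerate}
\end{theorem}

The argument rests on the fact that a path remains a path when one of its points is translated to the origin. This is the idea behind the difference rules of \citet{Chambers}. It allows us to apply the condition in (ii) or (iii) at every point of a path.

\begin{proof}
Clearly (i) implies (ii) and (iii). Assume (ii) or (iii). By Lemma~\ref{lem:paths}(a) and the \emph{strong inessential-game property}, $\varphi(v)=g_{c(v)}(v(N))$, where $(g_c)$ is a path system with $g_c(\sigma(c))=c$.

Fix $c\in X$, and let $g:=g_c$, $\tau:=\sigma\circ g$, and $I:=\tau(\R)$. By normalization, the interval $I$ has more than one point. If $x\in g(\R)$ has sum $t\neq0$, then $g(t)=g_x(t)=x$. Hence $\tau(t)=t$ on the closure of $I$, and $I$ is closed. We claim that, for distinct $a,b\in I$,
\begin{equation}\label{eq:translate}
g_{g(b)-g(a)}(t)=g(a+t)-g(a)\qquad\text{for each }t\in\R.
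\end{equation}
Choose $b'\in I\setminus\{0,a\}$ and let $y:=g(b')$, so that $g_y=g$. Applying \emph{composition up} to $\hat y^{a+t}$ with reference worth $a$ gives $g_{y-g(a)}(t)=g(a+t)-g(a)$. At $t=b-a$, this path passes through $g(b)-g(a)\in X$, which proves \eqref{eq:translate}.

It suffices to show that $g$ is affine. Normalization then identifies its slope as $c/\sigma(c)$, and $g(\sigma(c))=c$ yields $\varphi=P$.

\medskip
\noindent(ii) $\Rightarrow$ (i). Normalization and \eqref{eq:translate} give
\begin{equation}\label{eq:shift}
g(a+\theta u)-g(a+(\theta-1)u)=g(a+u)-g(a)\qquad\text{whenever }a,\,a+u\in I.
\end{equation}
In words, the increment of $g$ over an interval $J\subseteq I$ of length $|u|$ equals its increment over $J+\delta$, where $\delta:=(\theta-1)u$.

Suppose that $I$ has a largest element $m$. Choose a small $u$ with $\delta>0$, and let $\eta:=\min\{\delta,|u|\}$. The interval $J:=[m+\eta-\delta-|u|,\,m+\eta-\delta]$ lies in $I$, and so does the left endpoint of $J+\delta$. Hence $\tau(m+\eta)=m+\eta>m$, a contradiction. Symmetrically, $I$ has no smallest element. Therefore $I=\R$.

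Now convolve $g$ with a smooth, compactly supported kernel. The resulting function $\tilde g$ also satisfies \eqref{eq:shift}. Differentiating twice in $u$ at $u=0$ gives $2(\theta-1)\tilde g''(a)=0$, so $\tilde g$ is affine. Since $g$ is a pointwise limit of such functions, it is affine.

\medskip
\noindent(iii) $\Rightarrow$ (i). By \emph{sign symmetry}, $g_{-x}(t)=-g_x(-t)$ for each $x\in X$. Taking $x=g(b)-g(a)$ and using \eqref{eq:translate} on both sides, we obtain
\[
g(b+t)+g(a-t)=g(a)+g(b)\qquad\text{for distinct }a,b\in I\text{ and each }t\in\R.
\]
If $b$ were an endpoint of $I$, choosing $a$ in the interior would give $\tau(b+t)=b+t$ for small $t$ of either sign, which is impossible. Hence $I=\R$. Setting $t=(a-b)/2$ gives $2g(\frac{a+b}{2})=g(a)+g(b)$. By continuity, $g$ is affine.
\end{proof}

The restriction $\theta\neq1$ in (ii) is needed, and so is \emph{sign symmetry} in (iii). Consider
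\[
\varphi(v):=P(v)+v(N)\big(v(N)-s(v)\big)d.
\]
With $\xi(t)=t^2$ in \eqref{eq:examples}, this solution equals both $\varphi^D_\xi$ and $\varphi^U_{-\xi}$. It therefore satisfies both composition axioms, the \emph{strong inessential-game property}, \emph{grand-coalition continuity}, and \emph{$\{1\}$-normalization}. The CIS value shows that \emph{$\{1\}$-normalization} is also needed in (iii).

\section{A Measurability Axiom}\label{sec:meas}

So far we have weakened normalization. We now keep it in full, and instead relax the other two auxiliary axioms of \citet[Theorem~2]{FKNT}. We omit the \emph{strong inessential-game property} and replace continuity with the following.

\medskip
\noindent\textbf{Grand-Coalition Measurability}: For each $v\in\V$, the map $t\mapsto\varphi(v^t)$ is Lebesgue measurable.

\medskip
For $b:\V\to\R$, define $P^b(v):=(v(N)+b(v))\,p(v)$. Let $\rho(v):=\big(v(S)-\sum_{k\in S}v(\{k\})\big)_{S\subsetneq N}$ be the list of surpluses of the proper coalitions.

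\begin{theorem}\label{thm:meas}
Let $\varphi$ be a solution on $\V$.
\begin{enumerate}
\item[(a)] $\varphi$ satisfies \emph{composition down}, \emph{grand-coalition normalization}, and \emph{grand-coalition measurability} if and only if $\varphi=P^b$, where $b(v)$ depends only on $p(v)$.
\item[(b)] $\varphi$ satisfies \emph{composition up}, \emph{grand-coalition normalization}, and \emph{grand-coalition measurability} if and only if $\varphi=P^b$, where $b(v)$ depends only on $p(v)$ and $\rho(v)$.
\end{enumerate}
In either case, adding \emph{efficiency} or the \emph{strong inessential-game property} gives $\varphi=P$.
\end{theorem}

\begin{proof}
$(\Leftarrow)$ Since $b(v)$ does not depend on $v(N)$, normalization and measurability hold. The reference payoff vector is $x=(\alpha+b(v))p(v)$. In (a), if $x\in X$, then $p(\hat x)=p(v)$, which gives \emph{composition down}. In (b), if $\sigma(x)\neq s(v)$, then $v-\hat x$ has the same $p$ and $\rho$ as $v$, and its grand coalition worth is $v(N)-\alpha-b(v)$. Hence $P^b(v-\hat x)=(v(N)-\alpha)p(v)=P^b(v)-x$.

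\medskip
\noindent$(\Rightarrow)$ Let $(g_c)$ be an $\R$-normalized path system of measurable maps. Thus $g_c(t+\sigma(c))=g_c(t)+c$ for all $c$ and $t$. Fix $c$, and put $g:=g_c$, $q:=c/\sigma(c)$, and $\Gamma:=g(\R)$. Then
\begin{equation}\label{eq:group}
g(t+\sigma(x))=g(t)+x\qquad\text{for each }x\in\Gamma\text{ and each }t\in\R.
\end{equation}
For $x\in\Gamma\cap X$, this holds because $g_x=g$. If $x\in\Gamma$ and $\sigma(x)=0$, then $x+c\in\Gamma\cap X$. Hence $g(t)+x+c=g(t+\sigma(c))=g(t)+c$, so $x=0$ and \eqref{eq:group} holds again.

By \eqref{eq:group}, $\Gamma$ is closed under differences. It is therefore an additive group, and it contains $c$. For each positive integer $m$, the range of $g_{c/m}$ is likewise a group containing $c/m$. It thus contains $c$, so $g_{c/m}=g$. Consequently, $F(t):=g(t)-tq$ has period $\sigma(c)/m$ for every $m$.

A measurable function with arbitrarily small periods is constant almost everywhere.\footnote{For each coordinate, the average of $\arctan F_i$ over an interval of length $|\sigma(c)|/m$ depends neither on the interval nor on $m$. Now apply the Lebesgue differentiation theorem.} Every real number is a difference of two points of a given set whose complement is null. Hence $\Gamma$ contains the line $\R q$, and \eqref{eq:group} gives $g(t)=g(0)+tq$. Taking $x=g(0)$ in \eqref{eq:group} shows that $g(0)=\sigma(g(0))q$. Thus
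\[
g_c(t)=(t+\beta)q
\]
for some $\beta\in\R$. The number $\beta$ depends on $c$ only through $q$, because $\R q\subseteq\Gamma$.

For (a), apply this to the system of Lemma~\ref{lem:paths}(a). Given $v\in\V$, normalization ensures that $x:=\varphi(v^\alpha)\in X$ for some $\alpha$. Then $\varphi(v^t)=g_x(t)$ for all $t$, and normalization shows that the slope $x/\sigma(x)$ equals $p(v)$. This is the required form.

For (b), apply the same conclusion to the system $(h_c)$ of Lemma~\ref{lem:paths}(b), which depends on $v$ only through $\rho(v)$. We obtain
\[
\varphi(v)=c(v)-\big(s(v)-v(N)+\beta\big)p(v)=(v(N)-\beta)\,p(v),
\]
where $\beta$ depends only on $p(v)$ and $\rho(v)$. Finally, either additional axiom forces $b\equiv0$.
\end{proof}

In particular, any example showing that continuity cannot be omitted from Theorem~2 of \citet{FKNT} must be nonmeasurable.\footnote{The example offered there alters $P$ when all stand-alone worths are integers and $v(N)$ is irrational. It violates both composition axioms: take all stand-alone worths equal to $1$, an irrational $v(N)$, and the reference worth $|N|/2$. The independence assertion itself is correct, as our example with an additive $\xi$ shows.}

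Measurability cannot replace continuity in Theorem~\ref{thm:main} when $K$ is countable. To see this, let $\xi(t)=t$ on the countable subfield of $\R$ generated by $K$, and let $\xi(t)=0$ elsewhere. This function is measurable and not linear, and it satisfies \eqref{eq:fe} for each $\theta$ in $K$ or $2-K$. The solutions \eqref{eq:examples} are then counterexamples.

\section{Conclusion}\label{sec:conclusion}

We have identified the sets of ratios at which normalization, together with a composition axiom, the \emph{strong inessential-game property}, and continuity, singles out the proportional division value. The smallest such sets have two elements. One suitably chosen ratio is enough if both composition axioms are imposed, and the same is true of self-duality for bankruptcy rules under a single composition axiom.

Two questions remain open. Proposition~\ref{prop} shows that determining pairs are plentiful, but does not list the exceptional pairs. Also, Theorem~\ref{thm:meas} uses full normalization, and we do not know all the continuous solutions when normalization is imposed at two ratios and neither \emph{efficiency} nor the \emph{strong inessential-game property} is assumed.

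\appendix
\section{Proof of Lemma~\ref{lem:local}}\label{app}

An entire function $F$ is of \emph{exponential type} if $|F(z)|\leq Ce^{C|z|}$ for some $C$ and all $z$. We use two classical theorems.
\begin{itemize}
\item \emph{Lindel\"of's theorem} \citep[Chapter~III]{Koosis}. If $F$ and $G\not\equiv0$ are entire of exponential type and $F/G$ is entire, then $F/G$ is of exponential type.
\item \emph{The Paley--Wiener theorem} \citep[Theorem~19.3]{Rudin}. An entire function of exponential type that is square-integrable on $\R$ is the Fourier transform of a compactly supported square-integrable function.
\end{itemize}

After rescaling the variable, we may assume that $g$ is continuous on $[-1,1]$. Setting $t=0$ in \eqref{eq:fe} gives $g(0)=0$. Let $f$ equal $g$ on $[-1,1]$ and $0$ elsewhere. For $\epsilon\in\{0,1\}$, the Mellin transform
\[
M_\epsilon f(z):=\int_{\R}f(t)\,\chi_{\epsilon,-z}(t)\,\frac{dt}{|t|}
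\]
is holomorphic for $\re z<0$. For $a\neq0$, a change of variables shows that the transform of $t\mapsto f(at)$ is $\chi_{\epsilon,z}(a)M_\epsilon f(z)$. This also holds for $a=0$, since $f(0)=0$.

\medskip
\noindent\textbf{Step 1}: \emph{Meromorphic continuation.} For $\theta\in K$, let $R_\theta(t):=f(\theta t)-f((\theta-1)t)-f(t)$. This function is bounded and has bounded support, and by \eqref{eq:fe} it vanishes near $0$. Hence $M_\epsilon R_\theta$ is entire and of exponential type. For $\re z<0$,
\begin{equation}\label{eq:mellin}
\Delta_{\theta,\epsilon}(z)\,M_\epsilon f(z)=M_\epsilon R_\theta(z).
\end{equation}
Fix $\theta_0\in K\setminus\{0,1\}$. Since $\Delta_{\theta_0,\epsilon}\not\equiv0$, equation \eqref{eq:mellin} for $\theta_0$ extends $M_\epsilon f$ meromorphically to $\mathbb C$. By the identity theorem, \eqref{eq:mellin} then holds on $\mathbb C$ for each $\theta\in K$. Therefore, if $z$ is a pole of $M_\epsilon f$, then $\Delta_{\theta,\epsilon}(z)=0$ for each $\theta\in K$. That is, $\chi_{\epsilon,z}$ satisfies \eqref{eq:test}.

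\medskip
\noindent\textbf{Step 2}: \emph{Location of the poles.} There is no pole with $\re z<0$. For $\omega\in\R$ and $\delta>0$,
\[
\delta\,|M_\epsilon f(\mathrm i\omega-\delta)|\leq\delta\int_{-1}^1|f(t)|\,|t|^{\delta-1}\,dt=\int_0^1\Big(|f(u^{1/\delta})|+|f(-u^{1/\delta})|\Big)\,du.
\]
The right side tends to $0$ as $\delta\downarrow0$ by dominated convergence. Hence there is no pole on the imaginary axis. Under (ii), the integral defining $M_\epsilon f$ is holomorphic for $\re z<1$, so every pole has $\re z\geq1$.

Under either (i) or (ii), Step~1 now shows that $M_0f$ is entire and that $M_1f$ can have a pole only at $z=1$. Such a pole is simple, because $z=1$ is a simple zero of $\Delta_{\theta_0,1}$.

\medskip
\noindent\textbf{Step 3}: \emph{Removing the linear part.} Let $\ell(t):=t$ on $[-1,1]$ and $\ell(t):=0$ elsewhere. Then $M_0\ell=0$ and $M_1\ell(z)=2/(1-z)$. We can therefore choose $\beta\in\mathbb C$ so that both transforms of $f_0:=f-\beta\ell$ are entire. The function $f_0$ also satisfies \eqref{eq:fe} near $0$, so \eqref{eq:mellin} holds for $f_0$ with its own remainder $R_{\theta_0}$. By Lindel\"of's theorem, $M_0f_0$ and $M_1f_0$ are of exponential type.

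For real $\omega$,
\[
M_\epsilon f_0(-1+\mathrm i\omega)=\int_{\R}k_\epsilon(u)e^{-\mathrm i\omega u}\,du,\qquad\text{where }k_\epsilon(u):=e^u\big(f_0(e^u)+(-1)^\epsilon f_0(-e^u)\big).
\]
The function $k_\epsilon$ lies in $L^1(\R)\cap L^2(\R)$, so its Fourier transform is square-integrable. By the Paley--Wiener theorem and uniqueness of Fourier transforms, $k_\epsilon$ vanishes almost everywhere outside a bounded interval. Since $k_0$ and $k_1$ are continuous on $(-\infty,0)$, both vanish for all sufficiently negative $u$. Hence $f_0$ vanishes near $0$. Thus $g(t)=\beta t$ near $0$, and $\beta$ is real because $g$ is.\qed

\end{document}
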